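\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{A\!\!}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Infinite-Dimensional LQ Mean Field Games with Common Noise:\\ The Critical Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

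\begin{document}
\maketitle

\begin{abstract}
We ask for which time horizons the Hilbert space-valued linear-quadratic (LQ) mean field game (MFG) of Liu and Firoozi has an equilibrium. Their well-posedness theorem for arbitrary horizons requires additive common noise, no mean field in the drift, and sign conditions on the couplings. We drop these requirements and attach to each game a critical horizon $T^*\in(0,\infty]$, the lifetime of a non-self-adjoint operator Riccati equation. For $T<T^*$ there is exactly one equilibrium. For $T\ge T^*$ there is none, whatever the initial law, if the range of the additive part of the common noise contains that of $BB^*$, where $B$ is the control operator. The same holds for compact analytic semigroups and additive common noise with dense range, and for every game whose noise intensity is a generic continuous function of time. Some such hypothesis is needed: we construct a transport model with $T^*=1$ that is uniquely solvable for every horizon and every constant intensity. For additive common noise we give necessary and sufficient conditions for existence and for uniqueness, valid on both sides of $T^*$. Finally, every equilibrium yields an $O(1/N)$-Nash equilibrium of the $N$-player game, and this order cannot be improved in general.
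\end{abstract}

\section{Introduction}
In a mean field game, each of many similar agents responds to a statistic of the population on which she has almost no influence. An equilibrium of the limiting game is a prediction of this statistic that the agents' best responses reproduce \cite{HMC,LL,CD}. When a common noise acts on all agents, the prediction is itself a random process \cite{CDL,Lacker}. In LQ models it solves a linear forward-backward stochastic system \cite{Graber}.

For finite-dimensional states, the link between such systems and non-symmetric Riccati equations is classical \cite{Yong,BSYY}. Yong \cite{Yong} characterizes, for a class of linear systems, solvability for \emph{all} random terminal data. Huang and Zhou \cite{HZ} show that a non-symmetric Riccati equation governs the asymptotic solvability of $N$-player games without common noise, and that the limiting fixed-point problem may remain solvable after this equation blows up.

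Delays and spatially distributed states lead to games in Hilbert spaces \cite{FZ}. LQ games of this kind are studied without common noise in \cite{FGG,LF1}, and with time-inconsistent costs in \cite{Qian}. Liu and Firoozi \cite{LF} add a common noise whose volatility depends on the individual state and on the mean field. The consistency condition is then a system of forward-backward stochastic evolution equations (FBSEEs). They solve it for small horizons and prove an $O(N^{-1/2})$-Nash property. For arbitrary horizons they obtain existence and uniqueness when the common noise is additive, the drift contains no mean field, and two coupling operators are self-adjoint and positive. Ghilli and Ricciardi \cite{GR} also treat additive common noise. They allow drift coupling and solve a possibly non-self-adjoint Riccati equation globally under structural assumptions.

These Hilbert space results give sufficient conditions. We work with the full model of \cite{LF} and seek the exact set of horizons for which a \emph{given} game has an equilibrium. Our contributions are the following.
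\begin{itemize}
\item[(i)] With no sign, symmetry or smallness condition on the couplings, there is exactly one equilibrium for $T<T^*$ (Theorem~\ref{thm:below}). This half adapts the classical decoupling argument and contains the well-posedness theorems of \cite{LF}. The main result is the converse: there is no equilibrium for any $T\ge T^*$ and any initial law. We prove it for constant noise intensities under a range condition, for generic constant intensities in two classes of games with an additive noise component, and for all intensities with dense range in a parabolic class (Theorem~\ref{thm:above}). For generic continuous intensities we prove it for every game (Theorem~\ref{thm:generic}). In these cases, existence for one initial law implies existence and uniqueness for all data and all shorter horizons.
\item[(ii)] For additive common noise we characterize existence and uniqueness at every horizon, with no further hypothesis (Theorem~\ref{thm:additive}). As a consequence, Riccati solvability is \emph{not} necessary for well-posedness in Hilbert spaces, even if well-posedness is required for all horizons, initial laws and constant intensities (Proposition~\ref{prop:transport}).
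\item[(iii)] We improve the Nash error of \cite{LF} to the optimal order $1/N$, which is known for finite-dimensional models \cite{HY}. Conversely, in the spirit of \cite{Lacker}, approximate Nash equilibria with vanishing error and bounded control energy exist only if the limiting game has an equilibrium (Theorem~\ref{thm:nash}).
\end{itemize}

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:see} proves two identities for mild solutions. Section~\ref{sec:game} describes the game and relates its finite and limiting versions. Section~\ref{sec:fp} treats the fixed-point problem and discusses the assumptions.

\section{List of Notations}\label{sec:not}
\begin{itemize}
\item $\cT=[0,T]$. The spaces $H,U,V$ are real separable Hilbert spaces, and $v\otimes e$ is the map $h\mapsto\langle e,h\rangle v$.
\item $Q$ and $Q_0\neq0$ are positive trace class operators on $V$, with Cameron--Martin spaces $V_Q$ and $V_{Q_0}$. The Hilbert--Schmidt operators from these spaces to $H$ form $\cL_2$ and $\cL_2^0$, with norm $\|\cdot\|_2$. Elements of $\cL(H)$ act on them by composition.
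\item $A$ generates a $C_0$-semigroup $S$ on $H$, and $\cS_rX=S^*(r)XS(r)$ for $X\in\cL(H)$.
\item $C_s(I)$ is the space of strongly continuous maps $I\to\cL(H)$. For compact $I$ it is a Banach space under the supremum of the operator norm. Integrals of such maps are strong integrals.
\item $\cM^2_\cF$ is the space of $\cF$-progressive processes with $\|x\|_\cM^2=\E\int_0^T|x|^2dt<\infty$. Its mean-square continuous elements form $\cH^2_\cF$, with $\|x\|^2_\cH=\sup_t\E|x(t)|^2$. We also put $\|x\|_\cX^2=\|x\|_\cM^2+\E|x(T)|^2$.
\item $C$ is a constant that may change from line to line and never depends on $N$.
\end{itemize}

\section{Linear Stochastic Evolution Equations in Hilbert Space}\label{sec:see}
Let $W$ be a finite family of independent Wiener processes, regarded as one process. Let $\cF$ be the augmented filtration of $W$ and of some independent initial data. On an interval $[s,T]$, the equations
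\begin{equation}\label{eq:fb}
dx=(Ax+b)\,dt+\gamma\,dW,\qquad -dp=(A^*p+f)\,dt-z\,dW,
\end{equation}
with $x,p\in\cH^2_\cF$ and $b,\gamma,f,z\in\cM_\cF^2$, always have the mild meaning
\begin{align*}
x(t)&=S(t-s)x(s)+\int_s^tS(t-r)b(r)\,dr+\int_s^tS(t-r)\gamma(r)\,dW(r),\\
p(t)&=S^*(T-t)p(T)+\int_t^TS^*(r-t)f(r)\,dr-\int_t^TS^*(r-t)z(r)\,dW(r).
\end{align*}
We call $f$ the driver and $z$ the integrand of $p$. Three standard facts will be used.
\begin{itemize}
\item[(F1)] Let $b,\gamma$ be affine in $x$, with deterministic strongly continuous linear parts and free terms $b_0,\gamma_0\in\cM^2_\cF$. Each square integrable $\cF_s$-measurable $x(s)$ determines a unique solution, and $\E|x(t)|^2\le C\E\big[|x(s)|^2+\int_s^t(|b_0|^2+\|\gamma_0\|_2^2)dr\big]$ \cite{DZ}.
\item[(F2)] Let $\cF$ be generated by $W$, and let $f$ be affine in $(p,z)$ in the same sense, with free term $f_0$. Each square integrable $\cF_T$-measurable $p(T)$ determines a unique pair $(p,z)$, and $\|p\|^2_\cH+\|z\|^2_\cM\le C(\E|p(T)|^2+\|f_0\|_\cM^2)$ \cite{HP,GT}.
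\item[(F3)] Conditioning a forward equation on the filtration of some of the noises and initial data removes the other stochastic integrals. It replaces the remaining terms by their conditional expectations. This is checked first for elementary integrands.
\end{itemize}
The constants in (F1) and (F2) depend only on $T$ and on bounds for $S$ and the linear parts.

\begin{lemma}[Duality]\label{lem:dual}
If \eqref{eq:fb} holds, then $t\mapsto\E\langle p(t),x(t)\rangle$ is absolutely continuous, with derivative $\E[\langle p,b\rangle-\langle f,x\rangle+\langle z,\gamma\rangle]$.
\end{lemma}
\begin{proof}
Put $J_n=n(n-A)^{-1}$. Then $J_nx$ and $J_n^*p$ are strong solutions with data $J_nb,J_n\gamma$ and $J_n^*f,J_n^*z$. In It\^o's formula for $\langle J_n^*p,J_nx\rangle$ the terms containing $A$ cancel. Take expectations and let $n\to\infty$ by dominated convergence.
\end{proof}

\begin{lemma}[Product Rule]\label{lem:prod}
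Let $x$ satisfy \eqref{eq:fb}, let $R\in C_s([s,T])$, and let $P(t)=\cS_{T-t}P(T)+\int_t^T\cS_{r-t}R(r)\,dr$ with $P(T)\in\cL(H)$. Then $Px$ solves a backward equation with driver $Rx-Pb$ and integrand $P\gamma$.
\end{lemma}
\begin{proof}
Write $d\nu=b\,dt+\gamma\,dW$, so that $x(r)=S(r-t)x(t)+\int_t^rS(r-\theta)\,d\nu(\theta)$ for $r\ge t$. The ordinary and stochastic Fubini theorems give
\begin{align*}
&S^*(T-t)P(T)x(T)+\int_t^TS^*(r-t)R(r)x(r)\,dr\\
&\qquad=P(t)x(t)+\int_t^TS^*(\theta-t)\Big[\cS_{T-\theta}P(T)+\int_\theta^T\cS_{r-\theta}R(r)\,dr\Big]d\nu(\theta).
\end{align*}
The bracket equals $P(\theta)$.
\end{proof}

\section{Hilbert Space-Valued LQ Mean Field Games with Common Noise}\label{sec:game}
\subsection{$N$-Player Game}
Let $W_0$ be a $Q_0$-Wiener process and $W_1,W_2,\dots$ be $Q$-Wiener processes, all independent. With $x^{(N)}=\frac1N\sum_{j\le N}x_j$, agent $i$ has the dynamics and cost
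\begin{align}
dx_i&=(Ax_i+Bu_i+F_1x^{(N)})\,dt+(Dx_i+F_2x^{(N)}+\sigma)\,dW_i\notag\\
&\quad+(D_0x_i+F_0x^{(N)}+\sigma_0)\,dW_0,\qquad x_i(0)=\xi_i,\label{eq:state}\\
J_i&=\E\int_0^T\big(|M^{1/2}(x_i-\wh F_1x^{(N)})|^2+|u_i|^2\big)dt+\E\big|G^{1/2}\big(x_i(T)-\wh F_2x^{(N)}(T)\big)\big|^2.\label{eq:cost}
\end{align}
The next two assumptions are in force throughout.
\begin{assumption}
$B\in\cL(U;H)$; $F_1,\wh F_1,\wh F_2\in\cL(H)$; $D,F_2\in\cL(H;\cL_2)$; $D_0,F_0\in\cL(H;\cL_2^0)$; $\sigma\in\cL_2$; and $\sigma_0\in C(\cT;\cL_2^0)$. The operators $M,G\in\cL(H)$ are self-adjoint and nonnegative.
\end{assumption}
\begin{assumption}
The $\xi_i$ are i.i.d., square integrable with mean $\bar\xi$, and independent of the noises.
\end{assumption}
The model of \cite{LF} has a constant intensity $\sigma_0$. The common noise is \emph{additive} if $D_0=F_0=0$. Let $\cF^0$, $\cF^i$ and $\cF^{[N]}$ be the augmented filtrations of $W_0$, of $(W_0,W_i,\xi_i)$, and of all noises and initial states of the $N$-player game. Admissible controls form the space $\cU^{[N]}$ of $U$-valued elements of $\cM^2_{\cF^{[N]}}$.

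\subsection{Limiting Game}
Let $\cX=\cM^2_{\cF^0}\times L^2(\Omega,\cF^0_T;H)$, a Hilbert space under $\|\cdot\|_\cX$. The second component of $g\in\cX$ is written $g(T)$. In the limiting problem, an input $g\in\cX$ replaces $x^{(N)}$ in \eqref{eq:state}--\eqref{eq:cost}.

\subsubsection{Optimal Control Problem of a Representative Agent}
The Riccati equation of stochastic LQ control,
\begin{equation}\label{eq:Pi}
\Pi^\bullet(\tau)=\cS_\tau G+\int_0^\tau\cS_{\tau-r}\big(M+D^*\Pi^\bullet D+D_0^*\Pi^\bullet D_0-\Pi^\bullet BB^*\Pi^\bullet\big)(r)\,dr,
\end{equation}
has a unique solution in $C_s([0,\infty))$, and its values are self-adjoint and nonnegative \cite{Ichikawa,Tessitore,LF1}. Put $\Pi(t)=\Pi^\bullet(T-t)$. By (F2) there is a unique $\cF^0$-adapted pair $(q,\tilde q)$ with $q(T)=G\wh F_2g(T)$, integrand $\tilde q$ and driver
\begin{equation}\label{eq:q}
D_0^*\tilde q-\Pi BB^*q+(M\wh F_1-\Pi F_1)g-D^*\Pi(F_2g+\sigma)-D_0^*\Pi(F_0g+\sigma_0).
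\end{equation}
For $v\in\cU^{[N]}$, let $dx_i^v=(Ax_i^v+Bv)dt+Dx_i^vdW_i+D_0x_i^vdW_0$ with $x_i^v(0)=0$, and define
\[
\cD_i(x,g,u;v)=\E\int_0^T\big(\langle M(x-\wh F_1g),x_i^v\rangle+\langle u,v\rangle\big)dt+\E\langle G(x(T)-\wh F_2g(T)),x_i^v(T)\rangle .
\]
The following feedback law is that of \cite{LF}. We reprove its optimality because we need the first-order condition in the large filtration.

\begin{proposition}[Optimal Control Law]
Let $x_i^\circ$ be the limiting state under $u_i^\circ=-B^*(\Pi x_i^\circ-q)$. Then
\begin{equation}\label{eq:foc}
\cD_i(x_i^\circ,g,u_i^\circ;v)=0\qquad\text{for all }v\in\cU^{[N]},
\end{equation}
and $u_i^\circ$ is the unique optimal control for the input $g$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:prod} and \eqref{eq:q}, the process $y=\Pi x_i^\circ-q$ has integrands
\[
Z=\Pi(Dx_i^\circ+F_2g+\sigma),\qquad Z_0=\Pi(D_0x_i^\circ+F_0g+\sigma_0)-\tilde q
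\]
with respect to $W_i$ and $W_0$. Its driver is $M(x_i^\circ-\wh F_1g)+D^*Z+D_0^*Z_0$, and $y(T)=G(x_i^\circ(T)-\wh F_2g(T))$. Lemma~\ref{lem:dual} for $y$ and $x_i^v$ shows that the left side of \eqref{eq:foc} equals $\E\int_0^T\langle B^*y+u_i^\circ,v\rangle dt=0$. Hence replacing $u_i^\circ$ by $u_i^\circ+v$ raises the cost by at least $\|v\|_\cM^2$.
\end{proof}

\subsubsection{Mean-Field Consistency Equations}
Put $(\Upsilon g)(t)=\E[x_i^\circ(t)\,|\,\cF_t^0]$. By (F3), $y=\Upsilon g$ solves
\begin{equation}\label{eq:Ups}
dy=\big(Ay-BB^*(\Pi y-q)+F_1g\big)dt+(D_0y+F_0g+\sigma_0)\,dW_0,\qquad y(0)=\bar\xi .
\end{equation}
Thus $\Upsilon:\cX\to\cX$ is continuous and affine. An \emph{equilibrium} is a fixed point of $\Upsilon$. Fixed points lie in $\cH^2_{\cF^0}$, so this is the notion used in \cite{LF}. Define
\[
\wh D=D_0+F_0,\qquad \wh G=G(I-\wh F_2),\qquad \wh M^\bullet(\tau)=M(I-\wh F_1)+D^*\Pi^\bullet(\tau)(D+F_2),
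\]
and put $\wh M(t)=\wh M^\bullet(T-t)$ and $\ell(t)=D^*\Pi(t)\sigma$.

\begin{proposition}[Consistency Equations]
Equilibria $\bar x$ correspond one-to-one to $\cF^0$-adapted solutions $(\bar x,p,z)$ of
\begin{align}
d\bar x&=(A\bar x+F_1\bar x-BB^*p)\,dt+(\wh D\bar x+\sigma_0)\,dW_0,&\bar x(0)&=\bar\xi,\label{eq:F}\\
-dp&=(A^*p+D_0^*z+\wh M\bar x+\ell)\,dt-z\,dW_0,&p(T)&=\wh G\bar x(T).\label{eq:B}
\end{align}
\end{proposition}
\begin{proof}
Make the invertible substitution $p=\Pi\bar x-q$, $z=\Pi(\wh D\bar x+\sigma_0)-\tilde q$. It turns \eqref{eq:Ups} with $y=g=\bar x$ into \eqref{eq:F}. Given \eqref{eq:F}, Lemma~\ref{lem:prod} shows that $\Pi\bar x$ has driver
\[
(M+D^*\Pi D+D_0^*\Pi D_0-\Pi F_1)\bar x-\Pi BB^*q .
\]
Subtracting \eqref{eq:q} with $g=\bar x$ leaves $D_0^*z+\wh M\bar x+\ell$. So the equation for $(q,\tilde q)$ is equivalent to \eqref{eq:B}. Finally, $\bar x$ determines $(p,z)$ by (F2).
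\end{proof}

\subsection{$\epsilon$-Nash Property and Its Converse}
A \emph{profile} is a family of rules $u_j=-\vartheta B^*\Pi x_j+w_j$, with $\vartheta\in\{0,1\}$ and $w_j\in\cU^{[N]}$. This covers all open-loop controls and the feedback strategies of \cite{LF}. A profile is \emph{$\epsilon$-Nash} if no agent can gain more than $\epsilon$ by switching to a control in $\cU^{[N]}$ while the others keep their rules. Its \emph{energy} is $\frac1N\sum_j\|u_j\|_\cM^2$.

\begin{theorem}[$\epsilon$-Nash Equilibria]\label{thm:nash}
Let $T>0$ be arbitrary.
\begin{itemize}
\item[(i)] If $\bar x$ is an equilibrium and $q$ corresponds to $g=\bar x$, then the profile $u_j=-B^*(\Pi x_j-q)$ is $(C/N)$-Nash and has energy at most $C$.
\item[(ii)] If, along a sequence $N\to\infty$, there are $\epsilon_N$-Nash profiles with $\epsilon_N\to0$ and bounded energy, then an equilibrium exists.
\end{itemize}
\end{theorem}
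\begin{proof}
Let $(x_j,u_j)$ be the states and controls realized by a profile. Suppose that agent $i$ switches to $u_i+v$, and let $\delta_j$ be the resulting change of $x_j$. By (F1),
\[
\E|\delta_j(t)|^2\le C\mathbf 1_{\{j=i\}}\|v\|^2_\cM+C\int_0^t\E|\delta^{(N)}|^2dr .
\]
Minkowski's and Gr\"onwall's inequalities give $\|\delta^{(N)}\|_\cH\le C\|v\|_\cM/N$. Then (F1) gives the same bound for $\|\delta_i-x_i^v\|_\cH$. The cost $J_i$ changes by $2\lambda_i(v)+a_i(v)$, where the quadratic part satisfies $\|v\|_\cM^2\le a_i(v)\le C\|v\|_\cM^2$ and the linear part satisfies
\begin{equation}\label{eq:lin}
|\lambda_i(v)-\cD_i(x_i,x^{(N)},u_i;v)|\le\frac CN\big(\|x_i\|_\cX+\|x^{(N)}\|_\cX\big)\|v\|_\cM .
\end{equation}
The largest gain available to agent $i$ therefore lies between $C^{-1}\|\lambda_i\|^2$ and $\|\lambda_i\|^2$.

(i) Given $\cF_T^0$, the limiting optimal states $x_j^\circ$ are i.i.d.\ with mean $\bar x$. So their average is within $CN^{-1/2}$ of $\bar x$ in $\|\cdot\|_\cH$. By (F1), $\E|x_j(t)-x_j^\circ(t)|^2\le C\int_0^t\E|x^{(N)}-\bar x|^2dr$. Gr\"onwall's inequality yields
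\[
\|x^{(N)}-\bar x\|_\cH+\|x_j-x_j^\circ\|_\cH+\|u_j-u_j^\circ\|_\cM\le CN^{-1/2}.
\]
This bounds the energy. Together with \eqref{eq:foc} and \eqref{eq:lin}, it gives $\|\lambda_i\|\le CN^{-1/2}$.

(ii) By (F1), averaging and Gr\"onwall's inequality, $\|x^{(N)}\|_\cH\le C$ and $\|x_i\|_\cH\le C(1+\|u_i\|_\cM)$. Let $g(t)=\E[x^{(N)}(t)|\cF^0_t]$. Let $(x_i',u_i',g_i)$ be obtained by conditioning $(x_i,u_i,x^{(N)})$ on $\cF^i$ in the same way. The $\sigma$-fields $\cF^i_t$ are conditionally independent given $\cF_t^0$. Hence the $g_i(t)-g(t)$ are projections of $x^{(N)}(t)$ onto mutually orthogonal subspaces, and
\[
\sum_{i\le N}\|g_i-g\|_\cX^2\le\|x^{(N)}\|_\cX^2\le C .
\]
Let $(x_i^\circ,u_i^\circ)$ be optimal for $g$, and put $v=u_i'-u_i^\circ$. By (F3) and (F1), $\|x_i'-x_i^\circ-x_i^v\|_\cX\le C\|g_i-g\|_\cX$. Since $v$ and $x_i^v$ are $\cF^i$-adapted, \eqref{eq:foc} gives
\[
\cD_i(x_i,x^{(N)},u_i;v)=\cD_i(x_i'-x_i^\circ,g_i-g,v;v)\ge\|v\|_\cM^2-C\|g_i-g\|_\cX\|v\|_\cM .
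\]
Combining this with \eqref{eq:lin} and $\|\lambda_i\|^2\le C\epsilon_N$, we bound first $\|v\|_\cM$ and then $\|x_i'-x_i^\circ\|_\cX$ by
\[
C\big(\epsilon_N^{1/2}+\|g_i-g\|_\cX+(1+\|u_i\|_\cM)/N\big).
\]
Now $g-\Upsilon g=\frac1N\sum_i\E[x_i'-x_i^\circ\,|\,\cF^0]$, so $\|g-\Upsilon g\|_\cX^2\le C(\epsilon_N+1/N)$. As $N\to\infty$, the inputs $g$ stay bounded in $\cX$. The map $\Upsilon$ is weakly continuous, so any weak limit point is an equilibrium.
\end{proof}

\begin{remark}
The order in (i) is optimal. Take $H=U=V=\mathbb R$, $Q=Q_0=B=G=\sigma=1$, $\wh F_2=-1$, and all other data zero. Then $\bar x=q=0$, $\Pi(t)=(1+T-t)^{-1}$ and $x_j(T)=\int_0^T\Pi\,dW_j$. For $v(t)=\frac1N\sum_{j\ge2}\int_0^t\Pi\,dW_j$, independence gives $\lambda_1(v)=(1+\frac1N)\|v\|_\cM^2$. Hence $\|\lambda_1\|^2\ge\|v\|^2_\cM=c(N-1)/N^2$ with $c>0$.
\end{remark}

\section{Fixed-Point Problem: The Critical Time Horizon}\label{sec:fp}
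Consider the non-self-adjoint Riccati equation
\begin{equation}\label{eq:P}
\cP(\tau)=\cS_\tau\wh G+\int_0^\tau\cS_{\tau-r}\big(\wh M^\bullet+\cP F_1+D_0^*\cP\wh D-\cP BB^*\cP\big)(r)\,dr .
\end{equation}
It does not involve $T$, $\bar\xi$, $\sigma$ or $\sigma_0$.

\begin{lemma}[Critical Horizon]\label{lem:max}
Equation \eqref{eq:P} has a unique maximal solution $\cP\in C_s([0,T^*))$, with $0<T^*\le\infty$. If $T^*<\infty$, then $\cP$ is unbounded and
\begin{equation}\label{eq:blow}
\int_0^{T^*}\|\cP(\tau)BB^*\|\,d\tau=\infty .
\end{equation}
\end{lemma}
\begin{proof}
The integrand is Lipschitz in $\cP$ on bounded sets and preserves strong continuity. Banach's fixed-point theorem therefore continues a solution uniquely from any $\tau_0$ to $[\tau_0,\tau_0+h]$. For $\tau_0$ in a bounded set, $h>0$ depends only on a bound for $\|\cP(\tau_0)\|$. This gives the maximal solution and its unboundedness when $T^*<\infty$. In that case we also have
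\[
\|\cP(\tau)\|\le C+C\int_0^\tau\big(1+\|\cP(r)BB^*\|\big)\|\cP(r)\|\,dr,\qquad\tau<T^*.
\]
The norms are lower semicontinuous in $r$, hence measurable. If \eqref{eq:blow} failed, Gr\"onwall's inequality would bound $\cP$.
\end{proof}

For $t\in\cT$ with $T-t<T^*$, put $P(t)=\cP(T-t)$. On the same set of times, let $\phi$ solve the deterministic linear Volterra equation
\[
\phi(t)=\int_t^TS^*(r-t)\big(\ell+D_0^*P\sigma_0-PBB^*\phi\big)(r)\,dr .
\]

\subsection{Existence and Uniqueness Results}
\begin{lemma}[Decoupling]\label{lem:dec}
Let $s\in\cT$ and $T-s<T^*$. Suppose that $(\bar x,p)$ satisfies the evolution equation in \eqref{eq:F} on $[s,T]$. Then $(p,z)$ satisfies \eqref{eq:B} on $[s,T]$ if and only if, on this interval,
\begin{equation}\label{eq:dec}
p=P\bar x+\phi,\qquad z=P(\wh D\bar x+\sigma_0).
\end{equation}
\end{lemma}
\begin{proof}
Put $\psi=p-P\bar x$ and $\tilde\psi=z-P(\wh D\bar x+\sigma_0)$. By Lemma~\ref{lem:prod}, $P\bar x$ has terminal value $\wh G\bar x(T)$, integrand $P(\wh D\bar x+\sigma_0)$ and driver $\wh M\bar x+D_0^*P\wh D\bar x+PBB^*\psi$. So \eqref{eq:B} is equivalent to
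\[
-d\psi=\big(A^*\psi+D_0^*\tilde\psi-PBB^*\psi+\ell+D_0^*P\sigma_0\big)dt-\tilde\psi\,dW_0,\qquad\psi(T)=0 .
\]
The pair $(\phi,0)$ solves this equation, and by (F2) there is no other solution.
\end{proof}

\begin{theorem}[Well-Posedness below $T^*$]\label{thm:below}
If $T<T^*$, then for all $\bar\xi$, $\sigma$ and $\sigma_0$ there is exactly one equilibrium. It solves
\begin{equation}\label{eq:closed}
d\bar x=\big((A+F_1-BB^*P)\bar x-BB^*\phi\big)dt+(\wh D\bar x+\sigma_0)\,dW_0,\qquad\bar x(0)=\bar\xi .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dec} with $s=0$, the system \eqref{eq:F}--\eqref{eq:B} is equivalent to \eqref{eq:dec}--\eqref{eq:closed}. Apply (F1).
\end{proof}

\subsection{Non-Existence Results}
The blow-up of $\cP$ does not by itself exclude an equilibrium, since the mean field may avoid the singular directions. Moreover, a trace class noise is never uniformly non-degenerate in infinite dimensions. We must therefore show that the noise excites these directions strongly enough.

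Let $V_a=\{e\in V_{Q_0}:(\wh Dx)e=0\text{ for all }x\in H\}$, and let $\pi_a$ be the orthogonal projection onto $V_a$. We call $\Gamma=\sigma_0\pi_a$ the \emph{additive part} of the common noise. For additive common noise, $V_a=V_{Q_0}$ and $\Gamma=\sigma_0$. The next two lemmas describe the singularity of $\cP$.

\begin{lemma}[Singularity along Fixed Vectors]\label{lem:fixed}
Let $T^*<\infty$. If $S$ is analytic or $BB^*$ is Hilbert--Schmidt, then $\sup_{|v|=1}\int_0^{T^*}|\cP(\tau)v|^2d\tau=\infty$.
\end{lemma}
\begin{proof}
Suppose that $BB^*$ is Hilbert--Schmidt and the supremum is finite. Summing over an orthonormal basis of $H$ gives $\int_0^{T^*}\|\cP BB^*\|_2^2\,d\tau\le C\|BB^*\|_2^2$, contrary to \eqref{eq:blow}.

Now let $S$ be analytic. Since $\|AS(r)\|\le C/r$ on bounded intervals,
\[
\|(\cS_{r+h}-\cS_r)X\|\le C\min(1,h/r)\|X\|\le C(h/r)^{3/4}\|X\|,\qquad 0<r,h\le T^*.
\]
For $\tau_1<T^*$ put $m=\sup_{r\le\tau_1}\|\cP(r)\|$. Choose $\tau\le\tau_1$ and a unit vector $v$ with $|\cP(\tau)v|\ge m/2$. As $\tau_1\uparrow T^*$, we have $m\to\infty$ and $\tau\to T^*$. For large $m$, the bracket in \eqref{eq:P} has norm at most $Cm^2$ on $[0,\tau]$. Subtracting \eqref{eq:P} at $\tau$ and $\tau-h$, with $0<h\le m^{-3/2}$, gives
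\[
\|\cP(\tau)-\cP(\tau-h)\|\le Ch^{3/4}+Cm^2\int_0^{T^*}(h/r)^{3/4}dr+Cm^2h\le Cm^{7/8}.
\]
So $|\cP(\tau-h)v|\ge m/4$ for all these $h$ when $m$ is large. Hence $\int_0^{T^*}|\cP v|^2d\tau\ge m^{1/2}/16\to\infty$.
\end{proof}

\begin{lemma}[Pole at the Critical Horizon]\label{lem:pole}
Let $T^*<\infty$. Suppose that $S$ is analytic, $S(t)B$ is compact for $t>0$, and $D_0=0$. Then there are an integer $k\ge1$ and an operator $P_*\ne0$ such that $(T^*-\tau)^k\cP(\tau)\to P_*$ in norm as $\tau\uparrow T^*$.
\end{lemma}
\begin{proof}
Complexify all spaces, and let $S,S^*$ also denote the holomorphic extensions of the two semigroups. Let $\tau$ range over a small complex disc $O$ centered at $T^*$. By Cauchy's formula, $\tau\mapsto S(\tau\,\cdot)$ and $\tau\mapsto S^*(\tau\,\cdot)$ are holomorphic with values in $C_s([0,1])$. For real $\tau$, the function $X=\Pi^\bullet(\tau\,\cdot)$ is the only solution in $C_s([0,1])$ of
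\[
X(r)-\cS_{\tau r}G-\tau\int_0^r\cS_{\tau(r-\theta)}\big(M+D^*XD-XBB^*X\big)(\theta)\,d\theta=0 .
\]
The left side is holomorphic in $(\tau,X)$. Its derivative in $X$ is the identity minus a Volterra operator with bounded kernel, and so is invertible. By the implicit function theorem, after shrinking $O$, the maps $\tau\mapsto\Pi^\bullet(\tau\,\cdot)$ and $\tau\mapsto\wh M^\bullet(\tau\,\cdot)$ extend holomorphically to $O$.

For $v\in H$, consider on $[0,1]$ the system
\begin{align*}
x(r)&=S(\tau r)v+\tau\int_0^rS(\tau(r-\theta))\big(F_1x-BB^*p\big)(\theta)\,d\theta,\\
p(r)&=S^*(\tau(1-r))\wh Gx(1)+\tau\int_r^1S^*(\tau(\theta-r))\wh M^\bullet(\tau(1-\theta))x(\theta)\,d\theta .
\end{align*}
The first equation determines $x\in C([0,1];H)$ from $v$ and $p\in L^2(0,1;H)$. Eliminating $x$ gives $(I+\mathsf K(\tau))p=\mathsf c(\tau)v$, where $\mathsf K$ and $\mathsf c$ are holomorphic.

The kernel $\theta\mapsto S(\tau\theta)BB^*$ is bounded, norm continuous and compact-valued on $(0,1]$. It is thus an $L^2$-limit of finite sums of rank-one operators with continuous scalar coefficients. By the Arzel\`a--Ascoli theorem, convolution with it is compact from $L^2(0,1;H)$ to $C([0,1];H)$. Hence $\mathsf K(\tau)$ is compact.

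Since $D_0=0$, replacing $F_0$ by $0$ leaves \eqref{eq:P} unchanged. For real $\tau$, a solution of the system above is, after rescaling time, a deterministic solution of \eqref{eq:F}--\eqref{eq:B} with horizon $\tau$ and $F_0=0$, $\sigma=0$, $\sigma_0=0$. For $\tau<T^*$, Theorem~\ref{thm:below} shows that $I+\mathsf K(\tau)$ is injective, hence invertible, and Lemma~\ref{lem:dec} gives $p(0)=\cP(\tau)v$.

The analytic Fredholm theorem \cite[Thm.~VI.14]{RS} states that if $\mathsf K$ is holomorphic and compact-valued on a connected open set, and $I+\mathsf K$ is invertible at one point, then $(I+\mathsf K)^{-1}$ is meromorphic. Reading $p(0)$ from the second equation, we obtain a meromorphic extension of $\cP$ to $O$. It is unbounded near $T^*$, so $T^*$ is a pole.
\end{proof}

\begin{theorem}[Exact Horizon of Solvability]\label{thm:above}
Let $\sigma_0$ be constant, and suppose that one of the following holds.
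\begin{itemize}
\item[(a)] $\Ran(BB^*)\subset\Ran\Gamma$.
\item[(b)] $S$ is analytic or $BB^*$ is Hilbert--Schmidt; $V_a\ne\{0\}$; and $\sigma_0$ lies outside a certain meagre linear subspace $\mathcal Z\subset\cL_2^0$, which does not depend on $T$, $\bar\xi$ or $\sigma$.
\item[(c)] $S$ is analytic, $S(t)B$ is compact for $t>0$, $D_0=0$, and $\Gamma$ has dense range.
\end{itemize}
Then, for each $T$, $\bar\xi$ and $\sigma$, an equilibrium exists if and only if $T<T^*$, and it is then unique.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:below} we may assume $T^*<\infty$, and we must exclude an equilibrium with $T\ge T^*$. Suppose that one exists. Lemma~\ref{lem:dec} applies on $[s,T]$ for every $s>T-T^*$. Composing the second identity in \eqref{eq:dec} with $\pi_a$ gives $z\pi_a=P\Gamma$ a.e.\ on $(T-T^*,T]$. Therefore
\begin{equation}\label{eq:key}
\int_0^{T^*}\|\cP(\tau)\sigma_0\pi_a\|_2^2\,d\tau\le\|z\|_\cM^2<\infty .
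\end{equation}

(a) By Douglas' lemma \cite{Douglas}, the range inclusion means that $BB^*=\Gamma Y$ for a bounded operator $Y$. Then $\|\cP BB^*\|\le\|Y\|\,\|\cP\Gamma\|_2$, and \eqref{eq:key} contradicts \eqref{eq:blow}.

(b) Define $\mathcal Z$ as the linear space of those $\sigma_0$ for which the integral in \eqref{eq:key} is finite. It remains to show that $\mathcal Z$ is meagre. The square root of the integral is a seminorm on $\mathcal Z$, and its sublevel sets are closed in $\cL_2^0$ by Fatou's lemma. If one of them had an interior point, the integral would be at most $C\|\sigma_0\|_2^2$ for all $\sigma_0$. Taking $\sigma_0=v\otimes e$ with a unit vector $e\in V_a$ would contradict Lemma~\ref{lem:fixed}.

(c) In Lemma~\ref{lem:pole}, $P_*\Gamma\ne0$ because $\Gamma$ has dense range. So $\|\cP(\tau)\Gamma\|_2\ge c(T^*-\tau)^{-k}$ near $T^*$, with $c>0$. This contradicts \eqref{eq:key}.
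\end{proof}

For time-dependent intensities, no hypothesis on the operators is needed.

\begin{theorem}[Generic Non-Existence]\label{thm:generic}
Let $T\ge T^*$. The set of $\sigma_0\in C(\cT;\cL_2^0)$ for which an equilibrium exists for at least one pair $(\bar\xi,\sigma)$ is meagre.
\end{theorem}
\begin{proof}
The tuples $(\bar\xi,\sigma,\sigma_0,\bar x,p,z)$ satisfying \eqref{eq:F}--\eqref{eq:B} form a closed linear subspace of the product of their Banach spaces. The set in question is its image under the projection onto $\sigma_0$. Suppose that this image is not meagre. By the open mapping theorem, there is $C_0$ such that every $\sigma_0$ belongs to a tuple of norm at most $C_0\|\sigma_0\|_\infty$.

Fix $s\in(T-T^*,T)$ and $\gamma\in C(\cT;\cL_2^0)$ with $\|\gamma\|_\infty\le1$. Choose such a tuple for each intensity $\sigma_0^n(t)=\cos(nt)\gamma(t)$. The means $m_n=\E\bar x_n$ have the form
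\[
m_n(t)=S(t)\bar\xi_n+\int_0^tS(t-r)b_n(r)\,dr,
\]
with $(\bar\xi_n,b_n)$ bounded in $H\times L^2(\cT;H)$. Along a subsequence these pairs converge weakly, so $m_n(t)$ converges weakly for every $t$. The scalar functions $\langle P\wh Dm_n,P\gamma\rangle$ then converge pointwise and boundedly on $[s,T]$. By the Riemann--Lebesgue lemma, their integrals against $\cos(nt)$ tend to zero. Lemma~\ref{lem:dec} gives $\E z_n=P\wh Dm_n+\cos(nt)P\gamma$, and hence
\[
\frac12\int_s^T\|P\gamma\|_2^2\,dt=\lim_n\int_s^T\cos(nt)\langle\E z_n,P\gamma\rangle\,dt\le C_0\Big(\int_s^T\|P\gamma\|_2^2\,dt\Big)^{1/2}.
\]
Thus $\int_s^T\|P\gamma\|_2^2\,dt\le4C_0^2$. By bounded a.e.\ approximation, this holds for every measurable $\gamma$ with values in the unit ball.

Fix a unit vector $e\in V_{Q_0}$ and a dense sequence in the unit sphere of $H$. Let $v(t)$ be the first term of the sequence with $|P(t)v(t)|\ge\|P(t)\|/2$. The choice $\gamma(t)=v(t)\otimes e$ gives $\int_s^T\|P\|^2dt\le16C_0^2$. Letting $s\downarrow T-T^*$ contradicts \eqref{eq:blow}.
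\end{proof}

\begin{remark}
Whenever these theorems exclude an equilibrium, Theorem~\ref{thm:nash}(ii) shows that the energy of $\epsilon_N$-Nash profiles with $\epsilon_N\to0$ must tend to infinity. The same is then true of their average cost.
\end{remark}

\subsection{Additive Common Noise: A Criterion for Every Horizon}
Let $D_0=F_0=0$, as in the arbitrary-horizon part of \cite{LF}. Let $S_1$ be the semigroup generated by $A+F_1$. Put $\mathsf U=L^2(\cT;U)$, and let $\chi_s$ be multiplication by $\mathbf 1_{[s,T]}$. For a path $x$, a control $u\in\mathsf U$ and a vector $v\in H$, define
\begin{gather*}
(\Phi x)(t)=B^*S^*(T-t)\wh Gx(T)+B^*\int_t^TS^*(r-t)\wh M(r)x(r)\,dr,\qquad Ku=\Phi\Big(\int_0^\cdot S_1(\cdot-r)Bu(r)\,dr\Big),\\
L_s=I+\chi_sK\chi_s,\qquad c_sv=-\chi_s\Phi\big(\chi_sS_1(\cdot-s)v\big),\qquad\bar\ell(t)=B^*\int_t^TS^*(r-t)\ell(r)\,dr .
\end{gather*}
The equation $L_su=c_sv$ is the consistency condition for the mean control when $\sigma=0$, $\sigma_0=0$ and the mean starts from $v$ at time $s$. Put
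\[
\mu_s(v)=\inf\{\|u\|_{\mathsf U}^2:L_su=c_sv\}\in[0,\infty],
\]
and let $(e_k)$ be an orthonormal basis of $V_{Q_0}$.

\begin{theorem}[Solvability under Additive Common Noise]\label{thm:additive}
Let $D_0=F_0=0$ and $T>0$.
\begin{itemize}
\item[(i)] An equilibrium exists if and only if
\[
c_0\bar\xi-\bar\ell\in\Ran L_0\qquad\text{and}\qquad\sum_k\int_0^T\mu_s(\sigma_0(s)e_k)\,ds<\infty .
\]
\item[(ii)] If one exists, it is unique if and only if $L_s$ is injective for $s=0$ and for a.e.\ $s\in\cT$.
\end{itemize}
\end{theorem}
\begin{proof}
The driver in \eqref{eq:B} now depends only on $\bar x$. Hence equilibria correspond one-to-one, through $\bar u=-B^*p$, to solutions $\bar u\in\cM^2_{\cF^0}$ of
\begin{equation}\label{eq:ubar}
\bar u(t)=-\E[(\Phi\bar x)(t)\,|\,\cF_t^0]-\bar\ell(t),
\end{equation}
where
\[
\bar x(t)=S_1(t)\bar\xi+\int_0^tS_1(t-r)B\bar u(r)\,dr+\int_0^tS_1(t-s)\sigma_0(s)\,dW_0(s).
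\]
Write $W_0=\sum_k\beta_ke_k$ with independent real Brownian motions $\beta_k$. Every $Y\in L^2(\Omega,\cF_T^0;\mathsf U)$ has a unique representation $Y=\E Y+\sum_k\int_0^TY_k^s\,d\beta_k(s)$ with predictable $\mathsf U$-valued integrands. The process $t\mapsto\E[Y(t)|\cF_t^0]$ has the same mean, and its integrands are $\chi_sY_k^s$. By the stochastic Fubini theorem, the integrands of $\Phi\bar x$ are
\[
K\bar u_k^s+\Phi\big(\chi_sS_1(\cdot-s)\sigma_0(s)e_k\big).
\]
Thus \eqref{eq:ubar} is equivalent to
\begin{equation}\label{eq:split}
L_0\E\bar u=c_0\bar\xi-\bar\ell,\qquad L_s\bar u_k^s=c_s\sigma_0(s)e_k\quad\text{for all $k$ and a.e.\ }(s,\omega).
\end{equation}
Here we used that either formulation forces $\bar u_k^s=\chi_s\bar u_k^s$, which expresses the adaptedness of $\bar u$.

The operators $L_s$, $L_s^*$ and $c_s$ are strongly continuous in $s$. By the spectral theorem,
\[
\mu_s(v)=\lim_{\delta\downarrow0}\langle(\delta+L_sL_s^*)^{-1}c_sv,c_sv\rangle .
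\]
When this is finite, the minimizer is $\lim_{\delta\downarrow0}L_s^*(\delta+L_sL_s^*)^{-1}c_sv$. The projection onto $\ker L_s$ is the strong limit of $\delta(\delta+L_s^*L_s)^{-1}$. All three objects are therefore measurable in $s$.

Necessity in (i) follows from \eqref{eq:split} and It\^o's isometry. For sufficiency, take the minimizers as the integrands $\bar u_k^s$.

The injectivity in (ii) determines the mean and the integrands, which gives uniqueness. Conversely, any element of $\ker L_0$ may be added to $\bar u$. Suppose that $\ker L_s\ne\{0\}$ on a set of positive measure. Then some basis vector of $\mathsf U$ has a projection $n(s)$ onto $\ker L_s$ that is nonzero on a set of positive measure. Adding $\int_0^Tn(s)\,d\beta_1(s)$ to $\bar u$ gives a second solution.
\end{proof}

\begin{proposition}[Well-Posedness beyond Blow-Up]\label{prop:transport}
There is a game with additive common noise and $T^*=1$ that has exactly one equilibrium for every $T>0$, every $\bar\xi$ and $\sigma$, and every constant $\sigma_0\in\cL_2^0$.
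\end{proposition}
\begin{proof}
Let $H=U=L^2(0,\infty)$, $(S(t)v)(y)=v(y-t)\mathbf 1_{\{y>t\}}$ and $B=G=I$. Let $\wh F_2=I+\rho$, where $\rho$ is multiplication by
\[
\rho(y)=\frac{1-(1-y)^{1/4}}{y}\,\mathbf 1_{(0,1)}(y)\in[0,1].
\]
Set the remaining operators to zero, so that $\wh G=-\rho$, $\wh M=0$ and $\ell=0$. Put $\tau=T-s$. The operator $\int_0^\tau S(r)S^*(r)\,dr$ is multiplication by $\min(y,\tau)$. So the solutions of $L_su=c_sv$ are the controls $u=\chi_sS^*(T-\cdot)\rho\zeta$, where the terminal state $\zeta\in H$ solves
\[
\big(1-\min(y,\tau)\rho(y)\big)\zeta(y)=(S(\tau)v)(y).
\]
The factor on the left equals $1$ for $y\ge1$. On $(0,1)$ it is at least $\max\{(1-y)^{1/4},1-\tau\}$. For $\tau\ge1$, the right side vanishes on $(0,1)$. Hence there is exactly one solution for every $s$ and $v$, and
\[
\int_0^T\mu_s(v)\,ds\le T\int_0^1(1-y)^{-1/2}\int_0^y|v(y-\tau)|^2\,d\tau\,dy\le2T|v|^2 .
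\]
Theorem~\ref{thm:additive} now gives existence and uniqueness.

For $\tau<\min(1,T^*)$, Lemma~\ref{lem:dec} applied to the same deterministic problem gives
\[
\cP(\tau)=-S^*(\tau)\rho(1-\tau\rho)^{-1}S(\tau).
\]
Since $\rho(y)\to1$ as $y\uparrow1$, this operator has norm $(1-\tau)^{-1}$. By Lemma~\ref{lem:max}, $T^*=1$.
\end{proof}

\subsection{Discussion of Assumptions}
We first give an explicit condition for $T<T^*$. Its proof uses the classical monotonicity estimate for forward-backward systems \cite{PW}. Related conditions for additive noise are used in \cite{GR}.

\begin{proposition}[Monotone Games]\label{prop:mono}
Suppose that
\begin{itemize}
\item[(i)] $D_0=0$, or $F_0=\alpha D_0$ for some $\alpha\ge-1$;
\item[(ii)] $F_1=aI+B\Theta$ for some $a\in\mathbb R$ and $\Theta\in\cL(H;U)$;
\item[(iii)] for some $c>1/4$, $\langle\wh Gx,x\rangle\ge0$ and $\langle\wh M(t)x,x\rangle\ge c|\Theta x|^2$ for all $x\in H$ and a.e.\ $t\in\cT$.
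\end{itemize}
Then $T<T^*$.
\end{proposition}
\begin{proof}
By (i), $D_0^*X\wh D=D_1^*XD_1$ for all $X$, with $D_1=0$ or $D_1=\sqrt{1+\alpha}\,D_0$. Suppose that $T^*\le T$, and fix $s\in(T-T^*,T)$ and $v\in H$. Solve
\[
dx=(A+F_1-BB^*P)x\,dt+D_1x\,dW_0,\qquad x(s)=v,
\]
and put $p=Px$, $z=PD_1x$ and $u=-B^*p$. By Lemma~\ref{lem:prod}, $p$ has integrand $z$ and driver $\wh Mx+D_1^*z$. By Lemma~\ref{lem:dual}, $h=\E\langle p,x\rangle$ satisfies
\[
h'-ah=-\E\big[|u|^2+\langle u,\Theta x\rangle+\langle\wh Mx,x\rangle\big]\le-\Big(1-\frac1{4c}\Big)\E|u|^2 .
\]
Since $h(T)\ge0$, we get $\E\int_s^T|u|^2dt\le C|P(s)v||v|$. Now apply (F1) with $Bu$ as a free term, and then (F2). With constants independent of $s$,
\[
|P(s)v|^2=|p(s)|^2\le C|v|^2+C\,\E\int_s^T|u|^2dt\le C|v|^2+C|P(s)v||v| .
\]
So $\cP$ is bounded on $[0,T^*)$, contrary to Lemma~\ref{lem:max}.
\end{proof}

\begin{remark}[Comparison with \cite{LF}]
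Each well-posedness hypothesis of \cite{LF} implies $T<T^*$.
\begin{itemize}
\item Their small-horizon condition makes $\Upsilon$ a contraction. This property does not involve $\sigma_0$, so an equilibrium exists for every continuous intensity. Theorem~\ref{thm:generic} then gives $T<T^*$.
\item Their existence theorem assumes $D_0=F_0=0$, and that Yosida-regularized Riccati equations have uniformly bounded solutions $\eta_n$ converging strongly to some $\eta\in C_s(\cT)$. Passing to the limit in integral form shows that $(\Pi+\eta)(T-\cdot)$ solves \eqref{eq:P} on $[0,T]$. These hypotheses therefore already give uniqueness.
\item Their uniqueness theorem also assumes that $F_1=0$, and that $-G\wh F_2$ and $\Lambda=D^*\Pi F_2-M\wh F_1$ are self-adjoint and nonnegative. Since $\wh M=M+D^*\Pi D+\Lambda$, Proposition~\ref{prop:mono} applies. It still applies when one of $D_0$, $F_0$ is zero and the other is arbitrary.
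\end{itemize}
\end{remark}

The next example shows that $D_0$ and $F_0$ cannot both be arbitrary. The theorem of \cite{LF} becomes false if additivity is simply deleted from its hypotheses.

\begin{example}[Interaction through the Volatility]
Let $H=U=\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Let $W_0=(\beta,w)$ be a standard Brownian motion in $\mathbb R\times\mathbb R^2$. For $\varsigma\ne0$, consider
\[
dx_i=u_i\,dt+\big(x_i+(J-I)x^{(N)}\big)d\beta+\varsigma\,dw,
\]
with $G=\operatorname{diag}(1,0)$ and $M=\wh F_1=\wh F_2=0$. The sign conditions of \cite{LF} hold trivially. Equation \eqref{eq:P} reads $\cP'=\cP J-\cP^2$ with $\cP(0)=G$. Since $Ge^{\tau J}G=\cos(\tau)G$, its solution is
\[
\cP(\tau)=\frac{Ge^{\tau J}}{1+\sin\tau}.
\]
By Theorem~\ref{thm:above}(a), an equilibrium exists if and only if $T<3\pi/2$.
\end{example}

\begin{example}[Heat Equation]
Let $A$ be the Dirichlet Laplacian on $H=U=L^2(0,\pi)$, with $B=G=I$ and $\wh F_2=\kappa I$. Let $\sigma_0$ be constant with dense range, and set the other operators to zero. Condition (a) of Theorem~\ref{thm:above} fails, while (c) holds. In the sine basis, $\cP(\tau)$ is diagonal with entries
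\[
(1-\kappa)e^{-2n^2\tau}\Big(1+(1-\kappa)\frac{1-e^{-2n^2\tau}}{2n^2}\Big)^{-1},\qquad n\ge1 .
\]
For $\kappa\le3$, the game is therefore uniquely solvable on every horizon. The sign condition of \cite{LF} requires $\kappa\le0$. For $\kappa>3$, an equilibrium exists if and only if $T<\frac12\log\frac{\kappa-1}{\kappa-3}$.
\end{example}

\begin{remark}[Need for the Hypotheses on the Noise]
By Proposition~\ref{prop:transport}, the first hypothesis of Theorem~\ref{thm:above}(b) cannot be dropped. The same example shows that dense range alone does not suffice in (c), and that Theorem~\ref{thm:generic} fails for constant intensities.

For additive noise in finite dimensions, (a) is the weakest condition on $(B,\sigma_0)$ that works for all other operators. Indeed, if it fails, choose $w$ with $\sigma_0^*w=0$ and $|B^*w|=1$. Take $G=I$ and $\wh F_2=I+w\otimes w$, and set $A$ and the remaining operators to zero. Then $\cP(\tau)=-(1-\tau)^{-1}w\otimes w$, so $T^*=1$. Yet $p\equiv(T-1)^{-1}\langle w,\bar\xi\rangle w$ and $z=0$ give an equilibrium for every $T>1$.
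\end{remark}

\section{Concluding Remarks}
Under the hypotheses of Theorem~\ref{thm:above}, the horizons that admit an equilibrium form exactly the interval $(0,T^*)$, and existence implies uniqueness. For additive common noise, Theorem~\ref{thm:additive} settles the remaining cases, including games that stay well posed after the Riccati equation blows up. For multiplicative common noise with a given intensity outside the scope of Theorems~\ref{thm:above} and~\ref{thm:generic}, we do not decide existence when $T\ge T^*$. In particular, we do not know whether $D_0=0$ is needed in Theorem~\ref{thm:above}(c).

\end{document}
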